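\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\nn}{\mathbf{n}}

\title{Mirror Natural Evolution Strategies:\\ Faster Rates and Optimality under Multiplicative Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mirror natural evolution strategies (\texttt{MiNES}) learn a gradient and a Hessian from the same Gaussian function queries. For a strongly convex function with Lipschitz Hessian and condition number $\kappa$, Ye's theorem assumes exact values and needs order $d^4\kappa^4$ queries before it certifies a rate independent of $\kappa$. We modify the algorithm so that this transient has length $\tO(d^3)$ times one logarithm of the problem parameters, from any starting point, even if every value has a random relative error of size $\nu\le1/10$. Afterwards the optimality gap halves every $\tO(d+\nu^2d^2)$ queries, and $n$ queries bring the covariance within relative error $2^{-n/\tO(d^2)}+\tO(\nu\sqrt{d^3/n})$ of the inverse Hessian. With exact values, the covariance thus converges geometrically and the mean superlinearly. We also prove lower bounds for all adaptive algorithms. They show that the method is optimal on ill-conditioned quadratics, up to logarithms of the dimension and the budget, at every noise level $\nu\ge d^{-O(1)}$. At a constant noise level the optimal complexity is cubic in $d$, and the method attains it for non-quadratic objectives as well.
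\end{abstract}

\section{Introduction}

An evolution strategy samples an objective $f:\RR^d\to\RR$ from a Gaussian distribution and adapts both the mean and the covariance. Ye \cite{ye} gave explicit rates for both parameters for one such method, \texttt{MiNES}. For an $L$-smooth, $\sigma$-strongly convex $f$ with Lipschitz Hessian, his main theorem has two stages. A slow linear rate holds globally. Near the minimizer the rate improves as the inverse covariance approaches the Hessian, with squared error $\tO(1/k)$ after $k$ iterations.

This theorem leaves three questions. The first is whether the transient must be polynomial in $\kappa=L/\sigma$; the theorem needs order $d^4\kappa^4$ queries to certify a good preconditioner. The second is whether the sublinear covariance rate and the merely linear final rate are forced by the queries or only by the estimators. The third is whether a method of this type can be optimal among \emph{all} algorithms. With exact values, finite differences simulate cutting-plane and Newton methods. Evolution strategies are mostly used when noise makes such differences unreliable, but the theorem does not cover noise.

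We study these questions when each value has a random error of at most $\nu(f(x)-\min f)$. The case $\nu=0$ is Ye's setting. Our contributions are the following.
\begin{enumerate}
\item We give a version of \texttt{MiNES} whose transient is cubic in $d$ and logarithmic in all other parameters, for every $\nu\le1/10$. For quadratics, or from a local starting point, the transient is $\tO((d^2+\nu^2d^3)\log(2\kappa))$.
\item After the transient we prove rates for the mean and the covariance that are explicit in $\nu$ and have no error floor (Theorem~\ref{thm:main}). For $\nu=0$ they are superlinear and geometric, respectively.
\item We prove matching lower bounds (Theorems~\ref{thm:lower} and~\ref{thm:cov}). For $\nu\ge d^{-O(1)}$, large $\kappa$ and relative accuracy $\eps\le1/\kappa$, the minimax query complexity of quadratics is
\[
\widetilde\Theta\Big((d+\nu^2d^2)\big(d\log\kappa+\log(1/\eps)\big)\Big).
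\]
The hidden factors depend on $\kappa$ and $\eps$ only through double logarithms.
\end{enumerate}
Remark~\ref{rem:scope} says where the upper and lower bounds do not meet.

\paragraph{More Related Literature.}
\texttt{MiNES} was introduced by Ye and Zhang \cite{yz} and builds on natural evolution strategies \cite{nes}. Convergence of the covariance on quadratics was proved for exact natural gradients in \cite{akimoto}, and for the Hessian estimation evolution strategy in \cite{gk}. Leventhal and Lewis \cite{ll} learn a Hessian at a geometric rate from exact second differences, and Stich, M\"uller and G\"artner \cite{smg} use this scheme in random pursuit. See \cite{qiu,liufan} for recent zeroth-order Hessian estimators and Newton-type methods.

With exact values, convex functions can be minimized with $d^2$ queries up to logarithms \cite{lsv}, and nearly quadratic lower bounds appeared in 2026 \cite{kerger,zhang}. Our lower bound shows that no algorithm keeps this complexity under constant relative noise. Multiplicative noise is a standard model for evolution strategies, and has been analyzed on spherical objectives \cite{jah}. For additive noise, Lattimore and Gy\"orgy \cite{lg} obtain regret $d^{3/2}\sqrt n$, up to logarithms and lower-order terms, with a Gaussian online Newton method. Rajaraman \cite{raj} proves a lower bound for additive noise using a hidden subspace and Fisher information matrices. We cite that work from memory and use none of its results, but our lower bound shares both ingredients. We know of no earlier matching bounds for multiplicative noise on ill-conditioned problems.

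\noindent\textbf{Organization.}
Section~\ref{sec:pre} fixes the setting and Section~\ref{sec:alg} describes the algorithm. Sections~\ref{sec:conv} and~\ref{sec:low} state the upper and lower bounds, and Section~\ref{sec:end} concludes. The appendices contain the proofs.

\section{Background and Preliminaries}\label{sec:pre}

\subsection{Mirror Natural Evolution Strategies}

Throughout, $u,u'\sim N(0,I_d)$ are independent. \texttt{MiNES} minimizes
\[
Q_\alpha(\mu,\Sigma)=\EE f(\mu+\alpha\Sigma^{1/2}u)-\tfrac{\alpha^2}{2}\log\det\Sigma .
\]
With $f^\pm=f(\mu\pm\alpha\Sigma^{1/2}u)$, it moves $\mu$ against a batch average of $\frac{f^+-f^-}{2\alpha}\Sigma^{1/2}u$. It moves $\Sigma^{-1}$ along a batch average of
\begin{equation}\label{eq:G}
\widetilde G=\Sigma^{-1/2}\Big(\frac{f^++f^--2f(\mu)}{2\alpha^2}(uu^\top-I)-I\Big)\Sigma^{-1/2},
\end{equation}
and then clips the eigenvalues to an interval. Take this interval to be $[\sigma,L]$ and the batch size to be $b\le d$. The main theorem of \cite{ye} then gives a global contraction factor $1-\Theta(b/(d\kappa^2))$, up to an additive error that depends on $\alpha$. Its local factor becomes independent of $\kappa$ once $k\gtrsim C_{\rm Ye}/\sigma^2$, where the constant in its covariance bound satisfies $C_{\rm Ye}\gtrsim d^4L^2\kappa^2/b$.

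\subsection{Notions}

As in \cite{ye}, $f$ is $L$-smooth and $\sigma$-strongly convex, and $\nabla^2f$ is $\gamma$-Lipschitz. Matrix norms are spectral unless marked otherwise. Let $\mu^*$ be the minimizer, and put
\[
F=f-f(\mu^*),\qquad H=\nabla^2f(\mu^*),\qquad \Gamma=\gamma^2\Delta/\sigma^3,
\]
where $\Delta$ bounds $F$ at the starting point.

\paragraph{Multiplicative noise.}
A query at $x$ returns
\begin{equation}\label{eq:oracle}
Y(x)=f(x)+\xi F(x),\qquad \EE\xi=0,\qquad |\xi|\le\nu\le1/10 .
\end{equation}
Each query draws a fresh $\xi$ from one fixed law. The algorithm knows $L,\sigma,\gamma,\Delta,\nu$. It knows neither this law nor $f(\mu^*)$.

\paragraph{Logarithmic factors.}
Given a query budget $N$ and a failure probability $\delta\in(0,1)$, set $\ell=C_0\log(2dN/\delta)$ for a large absolute constant $C_0$. The symbols $c,C$ denote positive absolute constants that do not depend on $C_0$. Hence $\ell$ exceeds any such constant when needed. The notation $\tO$ hides only powers of $\ell$.

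\section{A Two-Stage Mirror Natural Evolution Strategy}\label{sec:alg}

\subsection{Algorithm Description}

\paragraph{Global stage.}
This stage brings the gap below $\Delta_0$. Its parameters are
\[
\Delta_0=\min\Big\{\Delta,\frac{\sigma^3}{4\gamma^2d^4\ell^6}\Big\},\quad
\beta=\frac1{d\ell^2},\quad \eta=\frac{8}{d^2\ell^4},\quad
K=\Big\lceil d^3\ell^5\log\frac{2\kappa\Delta}{\Delta_0}\Big\rceil .
\]
If $\Delta_0=\Delta$, as happens for quadratics, we skip the stage and set $K=0$. The sampling radius is absorbed into $\Sigma$. One iteration makes three queries and performs
\begin{equation}\label{eq:global}
\begin{aligned}
\phi&=\mathbf 1\big\{Y(\mu+\Sigma^{1/2}u)>\max\{Y(\mu),Y(\mu+\Sigma^{1/2}u')\}\big\},\\
\mu_+&=\mu-\beta\phi\,\Sigma^{1/2}u,\\
\Sigma_+^{-1}&=\Sigma^{-1/2}(I+\eta\phi B)\Sigma^{-1/2},\qquad B=uu^\top-\frac{\norm u^2+d}{2d}I .
\end{aligned}
\end{equation}
If $W=\EE[\phi(uu^\top-I)]$, then $\EE[\phi B]=W-\frac{\tr W}{2d}I$. So \eqref{eq:global} is a mirror step for the bounded fitness $\phi$, in which the weight of the log-determinant follows the average curvature.

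\paragraph{Local stage.}
This stage runs in epochs $j=0,1,\dots$, with parameters
\begin{gather*}
b=\lceil16(d+\ell+\nu^2d^2\ell^6)\rceil,\qquad j_0=\lceil\log_2(16\kappa)\rceil,\qquad a_j=\kappa2^{-j},\qquad \tau_j=\min\{a_j,1/16\},\\
T_j=\big\lceil \ell^7(d^2+\nu^2d^3/\tau_j^2)/b\big\rceil\ge2,\qquad \rho_j=4\tau_j+\nu d\ell^3/\sqrt b\le1/2 .
\end{gather*}
One iteration draws independent standard Gaussians $u_i,u_i'$ for $i\le b$. It queries $Y^\pm(v)=Y(\mu\pm\alpha\Sigma^{1/2}v)$ for each of these $2b$ vectors $v$. Writing $R(v)=(Y^+(v)+Y^-(v))/\alpha^2-\norm v^2$, it computes
\begin{equation}\label{eq:local}
\begin{aligned}
\hat g&=\arg\min_{g}\sum_{i=1}^b\Big(\frac{Y^+(u_i)-Y^-(u_i)}{2\alpha}-\ip{g,u_i}\Big)^2,\\
\hat E&=\frac1{2b}\sum_{i=1}^b\big(R(u_i)-R(u_i')\big)(u_iu_i^\top-I).
\end{aligned}
\end{equation}
Algorithm~\ref{alg} collects the steps. It halts if a matrix ceases to be positive definite; this is part of the failure event in our analysis.

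\begin{algorithm}[ht]
\caption{Two-stage \texttt{MiNES}}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\Sigma=(2\Delta/\sigma)I$ and run $K$ iterations of \eqref{eq:global} from the starting point $\mu$.
\STATE If $K>0$, replace $\mu$ by the queried mean with the smallest answer $Y(\mu)$.
\STATE Set $\Sigma=L^{-1}I$ and $\alpha=2\sqrt{\Delta_0/d}$.
\FOR{$j=0,1,\dots$ and $k=1,\dots,T_j$, while the budget allows}
\STATE Compute $\hat g$ and $\hat E$ by \eqref{eq:local}.
\STATE If $j\ge j_0$, set $\mu\leftarrow\mu-\Sigma^{1/2}\hat g$ and $\alpha\leftarrow\rho_j\alpha$.
\STATE Set $\Sigma^{-1}\leftarrow\Sigma^{-1}+T_j^{-1}\Sigma^{-1/2}\hat E\,\Sigma^{-1/2}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Relation to Existing Work}

The matrix $\Sigma^{-1/2}\hat E\Sigma^{-1/2}$ has the same expectation as \eqref{eq:G}. The local stage is therefore still stochastic mirror descent on $Q_\alpha$, with a smaller variance. Subtracting $\norm v^2$ makes the estimator depend on a curvature residual, an idea due to Leventhal and Lewis \cite{ll}. Subtracting $R(u_i')$ removes the mean of that residual, which saves a factor $d$. Baselines, fitness shaping and the empirical Fisher matrix implicit in $\hat g$ are all standard for natural evolution strategies \cite{nes}.

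Our analysis of the global stage combines the volume argument of the ellipsoid method with the distance potential used in \cite{lg}. Dilating a Gaussian about a minimizer is also central to the work of Lee and Valiant \cite{lv}.

\section{Convergence Analysis}\label{sec:conv}

We assume that the budget covers the global stage. The first lemma shows that this stage reaches the local region.

\begin{lemma}\label{lem:global}
With probability at least $1-\delta/2$, the point $\mu$ after line 2 satisfies $F(\mu)\le\Delta_0$.
\end{lemma}

The second lemma shows that the sampling radius tracks the gap and that each late epoch halves the covariance error.

\begin{lemma}\label{lem:local}
Suppose that $F(\mu)\le\Delta_0$ at line 3. With probability at least $1-\delta/2$, every iterate of the local stage satisfies $F(\mu)\le d\alpha^2$, and every iterate produced in an epoch $j\ge j_0$ satisfies $\norm{\Sigma^{1/2}H\Sigma^{1/2}-I}\le2\tau_j$.
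\end{lemma}

Together they give our main result.

\begin{theorem}\label{thm:main}
Let $f$ be $L$-smooth and $\sigma$-strongly convex with $\gamma$-Lipschitz Hessian, and let the queries obey \eqref{eq:oracle}. The number $N_0$ of queries made by Algorithm~\ref{alg} before epoch $j_0$ satisfies
\[
N_0=\begin{cases}\tO\big(d^3\log(2\kappa+\Gamma)\big)&\text{always},\\
\tO\big((d^2+\nu^2d^3)\log(2\kappa)\big)&\text{if }\Gamma\le1/(4d^4\ell^6).\end{cases}
\]
With probability at least $1-\delta$, every iterate $(\mu,\Sigma)$ produced after $N_0+n\le N$ queries, with $n>0$, has the following properties.
\begin{enumerate}
\item $F(\mu)\le4\Delta\cdot2^{-n/(2b)}$, where $b=O(d+\ell+\nu^2d^2\ell^6)$.
\item $\norm{\Sigma^{1/2}H\Sigma^{1/2}-I}\le2^{-n/(16\ell^7d^2)}+10\,\nu\sqrt{\ell^7d^3/n}$.
\item If $\nu=0$, then $F(\mu)\le4\Delta\cdot2^{-n/(2b)-cn^2/(\ell^8d^3)}$.
\end{enumerate}
\end{theorem}

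\begin{remark}
For $\nu=0$, the transient $d^4\kappa^4$ of \cite{ye} becomes logarithmic in $\kappa$, the squared covariance error $1/k$ becomes geometric, and the final linear rate becomes superlinear. The variance argument in \cite{ye} for the tightness of $1/k$ is thus specific to the estimator \eqref{eq:G}. Our step sizes also do not involve the unknown gap $F(\mu_k)$. When $\kappa$ is small, the slow global rate of \cite{ye} gives progress before $N_0$ queries. Running both algorithms side by side retains that guarantee at twice the cost.
\end{remark}

\section{Lower Bounds}\label{sec:low}

In this section an algorithm may be randomized and adaptive, and may query any point.

\begin{theorem}\label{thm:lower}
Let $d$ exceed an absolute constant, and let $0<\nu\le1/10$, $\kappa\ge(d/\nu)^{20}$ and $0<\eps\le1/\kappa$. There is a noise law obeying \eqref{eq:oracle} with the following property. Suppose that an algorithm makes at most $n$ queries and, on every quadratic with parameters $\sigma$, $L=\kappa\sigma$ and $\Delta$, returns $x$ with $F(x)\le\eps\Delta$ with probability at least $3/4$. Then
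\[
n\ge c\Big(\nu^2d^2+\frac{d}{\log(\nu^{-1}\log(1/\eps))}\Big)\big(d\log\kappa+\log(1/\eps)\big).
\]
\end{theorem}

The main step of the proof combines the additivity of Fisher information with Hardy's inequality. It shows that one query adds only $O(1/(\nu d)^2)$ to the expected log-determinant of a posterior information matrix. The noise term in the covariance rate is also necessary.

\begin{theorem}\label{thm:cov}
Let $d\ge2$, $0<\nu\le1/10$ and $n\ge\nu^2d^4$. Under the same noise law, for every estimator $\hat H$ that uses $n$ queries, there is a quadratic with $\frac12I\preceq H\preceq\frac32I$ on which $\norm{\hat H-H}\ge c\nu\sqrt{d^3/n}$ with probability at least $c$.
\end{theorem}

\begin{remark}\label{rem:scope}
In the range of Theorem~\ref{thm:lower}, Algorithm~\ref{alg} is minimax optimal up to powers of $\ell$ in two regimes. One is $\nu\ge d^{-O(1)}$ with $\Gamma\le1/(4d^4\ell^6)$, which includes all quadratics. The other is constant $\nu$ with $\Gamma\le\kappa^{O(1)}$, where the complexity is $\widetilde\Theta(d^3\log\kappa+d^2\log(1/\eps))$. We do not prove that the term $\log\Gamma$ is necessary, or that the global stage is optimal for small $\nu$. For $\nu=0$ we improve the guarantee for \texttt{MiNES}, but finite-difference cutting-plane and Newton methods remain faster.
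\end{remark}

\section{Conclusion}\label{sec:end}

With a shaped global stage and residual-based local estimators, \texttt{MiNES} learns the inverse Hessian after a transient that is logarithmic in the condition number. With exact values it then converges superlinearly. With multiplicative noise its query complexity and its covariance rate are optimal among all algorithms, up to logarithms, in the regimes stated above. It remains open whether the global stage can run in $\tO((d^2+\nu^2d^3)\log(2\kappa+\Gamma))$ queries for every $\nu$.

\appendix
\section{Some Useful Lemmas}

We write $\norm X_{\psi_1}=\inf\{t>0:\EE e^{|X|/t}\le2\}$, and $\varphi$ for the standard Gaussian density.

\begin{lemma}[\cite{vershynin}; part (d) is from \cite{sst}]\label{lem:gauss}
(a) With probability at least $1-2e^{-t^2/2}$, all singular values of a $p\times q$ standard Gaussian matrix, $p\ge q$, lie within $\sqrt q+t$ of $\sqrt p$.
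(b) For symmetric $E$, we have $\norm{u^\top Eu-u'^\top Eu'}_{\psi_1}\le C\norm E_F$ and $\EE[(u^\top Eu)(uu^\top-I)]=2E$.
(c) By Gaussian isoperimetry, a convex body of Gaussian measure in $[3/4,7/8]$ has Gaussian surface area at least $1/5$.
(d) The least singular value of a $d\times d$ standard Gaussian matrix is below $t/\sqrt d$ with probability at most $2.35t$.
\end{lemma}

\begin{lemma}[Bernstein and matrix Freedman inequalities \cite{tropp}]\label{lem:mart}
(a) If scalar martingale differences have conditional $\psi_1$-norms at most $a$, then $\sum_{i\le p}X_i\le Ca(\sqrt{pt}+t)$ with probability at least $1-e^{-t}$.
(b) If symmetric $d\times d$ martingale differences satisfy $\norm{X_i}\le a$ and $\norm{\sum_i\EE_{i-1}X_i^2}\le v$, then $\norm{\sum_iX_i}\le C(\sqrt{vt}+at)$ with probability at least $1-2de^{-t}$.
\end{lemma}

\begin{lemma}[Hardy's inequality]\label{lem:hardy}
If $m\ge3$ and $\psi,\nabla\psi\in L^2(\RR^m)$, then
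$\int\psi(v)^2\norm v^{-2}dv\le4(m-2)^{-2}\int\norm{\nabla\psi}^2dv$.
\end{lemma}

\begin{lemma}[van Trees inequality \cite{gl}]\label{lem:vt}
In a regular model with $p$ real parameters and a smooth, compactly supported prior, every estimator has Bayes squared error at least $p^2/(\EE\tr\cI_{\rm data}+\tr\cI_{\rm prior})$. Here $\cI_{\rm data}$ and $\cI_{\rm prior}$ are the Fisher information matrices of the data and of the prior.
\end{lemma}

\section{Proofs of Section~\ref{sec:conv}}

\subsection{Proof of Lemma~\ref{lem:global}}

We first bound the expected effect of one step.

\begin{lemma}\label{lem:drift}
Fix $\mu,\Sigma$ with $F(\mu)>0$, and a point $\bar x$ with $F(\bar x)\le F(\mu)/4$. Put $x=\Sigma^{-1/2}(\mu-\bar x)$, $g=\EE[\phi u]$ and $W=\EE[\phi(uu^\top-I)]$. There is a number $S\ge c$ such that, for all $\omega\in[3,7]$,
\[
2\ip{g,x}+\omega\tr W\ge S/3,\qquad x^\top Wx\le CS\norm x\log(2d+\norm x).
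\]
\end{lemma}

\begin{proof}
Let $\bar F(u)=F(\mu+\Sigma^{1/2}u)$. Let $V,V',V_0$ be the values of $\log(Y-f(\mu^*))$ at the queries indexed by $u,u',0$, and let $\xi$ be the noise in $V$. Then $\phi=\mathbf 1\{u\notin\mathcal K_\lambda\}$, where
\[
\mathcal K_\lambda=\{\bar F\le\lambda\},\qquad \lambda=\frac{e^{\max\{V_0,V'\}}}{1+\xi}\ge\frac9{11}F(\mu).
\]
The level $\lambda$ is independent of $u$. By convexity, $\bar F(-x/4)\le\frac{13}{16}F(\mu)\le\lambda$. Also $\bar F(-x)\le\lambda/3$. Hence the outer unit normal $\nn$ at $u\in\partial\mathcal K_\lambda$ satisfies
\begin{equation}\label{eq:signs}
\ip{\nn,u+x}\ge0,\qquad\ip{\nn,u+x/4}\ge0 .
\end{equation}
Let $\mathsf m_\lambda$ be the Gaussian surface measure on $\partial\mathcal K_\lambda$, and $\mathsf m$ its average over $\lambda$. For a smooth vector field $v$ that grows at most exponentially together with its derivative, the divergence theorem gives
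\begin{equation}\label{eq:div}
\EE\big[\phi\,(\ip{v,u}-\operatorname{div}v)\big]=\int\ip{v,\nn}\,d\mathsf m .
\end{equation}
Taking $v=x$, $v=u$ and $v=\ip{u,x}x$ yields
\[
\ip{g,x}=\int\ip{\nn,x}\,d\mathsf m,\quad \tr W=\int\ip{\nn,u}\,d\mathsf m,\quad x^\top Wx=\int\ip{\nn,x}\ip{u,x}\,d\mathsf m .
\]
Let $w=\ip{\nn,2u+\frac54x}$ be the sum of the two terms in \eqref{eq:signs}. Define $S(\lambda)=\int w\,d\mathsf m_\lambda\geq0$ and $S=\EE S(\lambda)$. The first inequality follows from \eqref{eq:signs} and the identity
\[
2x+\omega u=\tfrac43(2-\omega/4)(u+x)+\tfrac43(\omega-2)(u+x/4).
\]

\emph{Lower bound on $S$.}
By the coarea formula, $\log\bar F(u)$ has a density $p_0$ with $p_0(\log\lambda)=\lambda\int\norm{\nabla\bar F}^{-1}d\mathsf m_\lambda$. On $\partial\mathcal K_\lambda$, convexity gives $\ip{\nabla\bar F,u+x}\ge\lambda-\bar F(-x)\ge2\lambda/3$. Thus
\begin{equation}\label{eq:S1}
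S(\lambda)\ge\tfrac23p_0(\log\lambda).
\end{equation}
If $\mathcal K_\lambda$ has Gaussian measure at least $3/4$, so does each supporting halfspace, and therefore $\ip{\nn,u}\ge2/3$ on the boundary. Moreover $w\ge\ip{\nn,u+x/4}\ge\frac34\ip{\nn,u}$ by \eqref{eq:signs}. Lemma~\ref{lem:gauss}(c) now gives
\begin{equation}\label{eq:S2}
S(\lambda)\ge1/10\qquad\text{if }\ \PP(\bar F(u)>\lambda)\in[1/8,1/4].
\end{equation}
The variable $V$ has density $p(y)=\EE p_0(y-\log(1+\xi))$. Choose $y_1<y_2$ with $\PP(V>y_1)=1/4$ and $\PP(V>y_2)=1/8$. Since $\bar F(u)\ge\bar F(0)$ on a halfspace through the origin, $\PP(V>y_1)\ge\frac12\PP(V_0>y_1)$. Hence $\PP(V_0\le y_1)\ge1/2$. Restricting to $V_0\le y_1\le V'\le y_2$ gives
\[
S\ge\frac12\int_{y_1}^{y_2}p(y)\;\EE S\Big(\frac{e^y}{1+\xi}\Big)\,dy .
\]
For $y\in[y_1+1,y_2-1]$, the level $\lambda=e^y/(1+\xi)$ satisfies the condition in \eqref{eq:S2}, because noise changes a logarithm by at most $0.11$. If this interval has $p$-mass at least $1/16$, then $S\ge c$. Otherwise the rest of $[y_1,y_2]$ has mass at least $1/16$ and length at most $2$. Then \eqref{eq:S1} and Cauchy--Schwarz give $S\ge\frac13\int_{y_1}^{y_2}p^2\ge c$.

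\emph{Upper bound on $x^\top Wx$.}
Put $t=\ip{u,x}/\norm x$. By \eqref{eq:signs}, $|\ip{\nn,x}|\le\frac43w$, so $x^\top Wx\le\frac43\norm x\int|t|w\,d\mathsf m$. Apply \eqref{eq:div} to $v=\cosh(t)(2u+\frac54x)$ and use $0\le\phi\le1$. This gives $\int e^{|t|}w\,d\mathsf m\le C(d+\norm x)$. Jensen's inequality for the probability measure $w\,d\mathsf m/S$ yields $\int|t|w\,d\mathsf m\le S\log(C(d+\norm x)/S)$. Since $S\ge c$, the second inequality follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:global}]
Assume $K>0$. It suffices to show that some $\mu_k$ with $0\le k<K$ has $F(\mu_k)<4\Delta_0/5$. The selected point then has gap at most $\frac{11}9\cdot\frac45\Delta_0\le\Delta_0$.

Put $D=d\ell$, so that $\eta D^2=8d\beta$, and put $r=\sqrt{2\Delta_0/(5L)}$. Consider the $2d$ test points $\bar x$ obtained by moving $\mu^*$ a distance $r$ along a coordinate axis. Each has $F(\bar x)\le\Delta_0/5$. For each, define
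\[
x_k=\Sigma_k^{-1/2}(\mu_k-\bar x),\qquad\Phi_k=\norm{x_k}^2,\qquad
\Psi_k^{(a)}=\Phi_k-\frac{2a\beta}{\eta}\log\det\Sigma_k^{-1}\quad(a\in\{0,3\}).
\]
Initially $\Phi_0\le4$. Stop the process when $F(\mu_k)<4\Delta_0/5$, when some $\Phi_k$ exceeds $D^2$, or when positive definiteness fails.

Outside an event of probability $CdNe^{-c\ell}$, all steps taken before stopping satisfy $\norm u^2\le d\ell$ and $|\ip{u,x_k}|\le D\sqrt\ell$. Then $\norm B_F\le2d\ell$ and $\eta\norm B\le1/2$, so positive definiteness is preserved. We have
\begin{gather*}
\Phi_{k+1}=(x_k-\beta\phi u)^\top(I+\eta\phi B)(x_k-\beta\phi u),\\
\log\det(I+\eta\phi B)\ge\tfrac12\eta\phi(\norm u^2-d)-\eta^2\norm B_F^2 .
\end{gather*}
Since $Bu=\frac12\big((2-1/d)\norm u^2-1\big)u$, we have $|x_k^\top Bu|\le d\ell D\sqrt\ell$. Each of the terms $\beta^2\norm u^2$, $\beta\eta|x_k^\top Bu|$, $\beta^2\eta|u^\top Bu|$ and $\beta\eta\norm B_F^2$ is therefore at most $C\beta/\ell$. It follows that
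\begin{gather*}
\Psi^{(a)}_{k+1}-\Psi^{(a)}_k\le X_k+C\beta/\ell,\\
X_k=\phi\big(-2\beta\ip{u,x_k}+\eta x_k^\top Bx_k-a\beta(\norm u^2-d)\big).
\end{gather*}
In particular, one step raises $\Phi_k$ by at most $C\beta D\ell\le D^2/10$.

Given the past, and without conditioning on the event above, $X_k$ has $\psi_1$-norm at most $C\beta D$ and mean
\[
-\beta\big(2\ip{g,x_k}+\omega_k\tr W\big)+\eta x_k^\top Wx_k,\qquad\omega_k=a+4\Phi_k/D^2 .
\]
If $\omega_k\in[3,7]$, Lemma~\ref{lem:drift} bounds this mean by $-\beta S/3+C\beta S\log(3D)/\ell\le-c\beta$. Apply Lemma~\ref{lem:mart}(a) to the stopped, centered variables, for every time interval, every test point and both values of $a$. Outside a further event of probability $CdN^2e^{-\ell}$, any $p$ consecutive steps with $\omega_k\in[3,7]$ raise $\Psi^{(a)}$ by at most
\begin{equation}\label{eq:run}
-c\beta p+C\beta D(\sqrt{p\ell}+\ell)\le-c\beta p/2+C\beta D^2\ell\le-c\beta p/2+D^2/10 .
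\end{equation}

For $a=0$, the condition on $\omega_k$ says that $\Phi_k\in[\frac34D^2,D^2]$. On entering this interval, $\Phi_k$ is at most $0.85D^2$. By \eqref{eq:run} it then stays at most $0.95D^2$. So no $\Phi_k$ exceeds $D^2$.

Suppose now that all $K$ steps are taken without stopping. For $a=3$ the condition on $\omega_k$ always holds. From \eqref{eq:run}, $\Phi_0\le4$ and $\Phi_K\ge0$, we obtain
\[
\log\det(\Sigma_K^{-1}\Sigma_0)\ge c\eta K-2d\ge cd\ell\log(2\kappa\Delta/\Delta_0)-2d .
\]
On the other hand, $\Phi_K\le D^2$ for two opposite test points implies $(\Sigma_K^{-1})_{ii}\le D^2/r^2$. Hadamard's inequality then gives $\log\det(\Sigma_K^{-1}\Sigma_0)\le d\log(5D^2\kappa\Delta/\Delta_0)$. For large $C_0$ these bounds contradict each other, and the excluded events have total probability at most $\delta/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}

\begin{proof}
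Write $P=\Sigma^{-1}$, $e=\mu-\mu^*$, $r=\alpha\sqrt d$, $E=\Sigma^{1/2}H\Sigma^{1/2}-I$ and $M=\gamma/\sigma^{3/2}$. With $\norm h_H^2=h^\top Hh$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\big|F(\mu^*+h)-\tfrac12\norm h_H^2\big|\le\tfrac\gamma6\norm h^3\le\tfrac M6\norm h_H^3 .
\end{equation}
Initially $r=2\sqrt{\Delta_0}$, so $Mr\le1/(d^2\ell^3)$. We have $\tau_j>1/32$ for $j\le j_0$, and $r$ at least halves in each iteration from epoch $j_0$ on. Hence, throughout epoch $j$,
\begin{equation}\label{eq:small}
Mr\le32\tau_j/(d^2\ell^3).
\end{equation}
We prove by induction that $\norm e_H\le r$ at all times, and that at the start of epoch $j$
\begin{equation}\label{eq:inv}
(1-\tau_j)H\preceq P\preceq(1+a_j)H .
\end{equation}
At line 3, \eqref{eq:inv} holds because $P=LI$. Also $\norm e^2\le2\Delta_0/\sigma$, so \eqref{eq:taylor} gives $\frac12\norm e_H^2\le2\Delta_0$, that is, $\norm e_H\le r$. By \eqref{eq:taylor} and \eqref{eq:small}, $\norm e_H\le r$ implies the claimed bound $F(\mu)\le r^2$.

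\emph{Reduction to an error bound.}
Fix an epoch, drop the index $j$, and number its iterates $k=0,\dots,T$. Put $\theta_k=(1-1/T)^k$, so that $\theta_k\ge1/4$ and $\theta_T\le3/8$. Since $P^{1/2}EP^{1/2}=H-P$, unrolling line 7 gives
\begin{gather*}
P_k=\theta_kP_0+(1-\theta_k)H+P_0^{1/2}Z_kP_0^{1/2},\\
Z_k=\frac1T\sum_{i<k}\theta_{k-1-i}\,Q_i(\hat E_i-E_i)Q_i^\top,\qquad Q_i=P_0^{-1/2}P_i^{1/2}.
\end{gather*}
If $\norm{Z_k}\le\tau/16$, then $P_k$ lies between the two matrices $(\theta_k\pm\tau/16)P_0+(1-\theta_k)H$. Using \eqref{eq:inv},
\begin{equation}\label{eq:sandwich}
\big(1-(\theta_k+\tfrac1{16})\tau\big)H\preceq P_k\preceq\big(1+(\theta_k+\tfrac18)a\big)H,\qquad P_k\preceq2P_0 .
\end{equation}
At $k=T$ this is \eqref{eq:inv} for the next epoch. It also gives $H\preceq2P_k$, $\norm{Q_k}^2\le2$ and $\norm{E_k}\le\min\{2a,1\}\le16\tau$. For $j\ge j_0$ we have $a=\tau$, so $\norm{E_k}\le2\tau$ as claimed. Stop the process when $\norm{Z_k}\le\tau/16$ or $\norm e_H\le r$ first fails. It remains to show that stopping is unlikely.

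\emph{Errors in the answers.}
Put $\omega(v)=1+\norm v/\sqrt d$. Before stopping, $\norm{e\pm\alpha\Sigma^{1/2}v}_H\le2r\omega(v)$. By \eqref{eq:taylor} and \eqref{eq:small}, $Y^\pm(v)$ is the sum of
\[
f(\mu^*)+\tfrac12\norm{e\pm\alpha\Sigma^{1/2}v}_H^2,
\]
a remainder of size at most $CMr^3\omega(v)^3$, and a conditionally centered noise of size at most $C\nu r^2\omega(v)^3$. Outside an event of probability $CNe^{-c\ell}$, every sampled $v$ has $\omega(v)^2\le\ell$.

\emph{The covariance.}
We have $R(u)-R(u')=\chi+\varrho$. Here $\chi$ is $u^\top Eu-u'^\top Eu'$ plus the noise terms, and $\varrho$ collects the remainders. On the event above, the remainders contribute at most $CMrd^2\ell^{5/2}\le C\tau/\sqrt\ell$ to $\norm{Z_k}$.

By Lemma~\ref{lem:gauss}(b), the matrix $\Xi=\frac12\chi(uu^\top-I)-E$ has conditional mean zero. Put $s=\tau\sqrt d+\nu d$. Since $\norm E_F\le16\tau\sqrt d$, the same lemma gives $(\EE\chi^4)^{1/4}\le Cs$. It also gives $\norm\Xi\le Csd\ell^{5/2}$ with probability at least $1-Ce^{-c\ell}$. For unit $v$ we have $v^\top(uu^\top-I)^2v\le\ip{u,v}^2\norm u^2+1$, so Cauchy--Schwarz gives $\norm{\EE\Xi^2}\le Cds^2$.

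Set $\Xi$ to zero when its norm exceeds $Csd\ell^{5/2}$. With probability at least $1-CNe^{-c\ell}$ this changes no sample. It shifts the conditional mean by at most $Csd\,e^{-c\ell}$. This shift is at most $\tau/\ell$, because $s/\tau\le C(d+\sqrt N)$. Indeed, either $j=0$, or the preceding epoch fitted in the budget and $\nu^2d^3/\tau^2\le4N$.

The sum $Z_k$ involves at most $bT$ of these matrices, each with weight at most $1/(bT)$, and $bT\ge\ell^7ds^2/(2\tau^2)$. Apply Lemma~\ref{lem:mart}(b) to the stopped, truncated and recentered terms. Outside an event of probability $2de^{-\ell}$,
\[
\norm{Z_k}\le\frac{C\tau}{\sqrt\ell}+Cs\sqrt{\frac{d\ell}{bT}}+\frac{Csd\ell^{7/2}}{bT}\le\frac{\tau}{16}.
\]

\emph{The mean.}
For $j<j_0$, neither $e$ nor $r$ changes. Let $j\ge j_0$, and let $U$ be the $b\times d$ matrix with rows $u_i^\top$. Since $b\ge16(d+\ell)$, Lemma~\ref{lem:gauss}(a) gives $\norm{U^\dagger}\le2/\sqrt b$ with probability at least $1-2e^{-\ell/2}$. We can write
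\[
\hat g=\Sigma^{1/2}He+U^\dagger\varrho'+U^\dagger\xi' .
\]
The entries of $\varrho'$ are at most $CMr^2\sqrt d\,\ell^{3/2}$, so $\norm{U^\dagger\varrho'}\le\tau r/2$ by \eqref{eq:small}. Given $U$, the entries of $\xi'$ are independent, centered and bounded by $C\nu r\sqrt d\,\ell^{3/2}$. Hoeffding's inequality in each coordinate gives $\norm{U^\dagger\xi'}\le C\nu rd\ell^2/\sqrt b$ with probability at least $1-2de^{-\ell}$. The matrix $H^{1/2}\Sigma H^{1/2}-I$ has the same spectrum as $E$. Therefore
\[
\norm{e-\Sigma^{1/2}\hat g}_H\le\norm E\,r+\sqrt2\,\norm{U^\dagger(\varrho'+\xi')}\le\big(3\tau+C\nu d\ell^2/\sqrt b\big)r\le\rho_jr .
\]
This closes the induction. The excluded events, over all iterations, have total probability at most $CdNe^{-c\ell}\le\delta/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Epoch $j$ uses $4bT_j\le8\ell^7(d^2+\nu^2d^3/\tau_j^2)$ queries, and $\tau_j=1/16$ for $j<j_0$. The global stage uses $3K$ queries, and $\log(\Delta/\Delta_0)\le\log(1+\Gamma)+C\ell$. This gives both bounds on $N_0$.

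Work on the events of Lemmas~\ref{lem:global} and~\ref{lem:local}. The $n$ further queries make $k=n/(4b)$ iterations. Each multiplies $d\alpha^2$, which starts at $4\Delta_0$, by $\rho_j^2\le1/4$. This proves part 1.

For an iterate of epoch $j=j_0+i$, summing the epoch lengths gives
\[
n\le8\ell^7\big((i+1)d^2+\tfrac43\nu^2d^3/\tau_j^2\big).
\]
If the first term is the larger, then $2\tau_j\le2^{-3-i}\le2^{-n/(16\ell^7d^2)}$. Otherwise $2\tau_j\le10\nu\sqrt{\ell^7d^3/n}$. This proves part 2.

If $\nu=0$, all epochs have the same length $T$. Iteration $t\ge0$, counted from the start of epoch $j_0$, has $\rho\le2^{-2-\lfloor t/T\rfloor}\le2^{-1-(t+1)/T}$. Hence $F(\mu)\le4\Delta\,2^{-2k-k^2/T}$. Part 3 follows from $b^2T\le C\ell^8d^3$.
\end{proof}

\section{Proofs of Section~\ref{sec:low}}

\subsection{The Hard Instances}

Fix an even, nonnegative $\psi_*\in C_c^\infty(-1,1)$ with $\int\psi_*^2=1$, and let $\xi/\nu$ have density $\psi_*^2$. Then $\log(1+\xi)$ has a density $h$ with $\sqrt h\in C_c^\infty$, and
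\[
\norm h_\infty\le C/\nu,\qquad\int|h'|\le C/\nu,\qquad\cI:=4\int\big((\sqrt h)'\big)^2\le C/\nu^2 .
\]
For Theorem~\ref{thm:lower}, rescale and translate so that $L=18d$, $\Delta=9d$ and the starting point is $0$. Put $m=\lfloor d/2\rfloor$ and $s^2=9\cdot10^6d^2/\kappa\le1$. Let $G$ and $G'$ be independent standard Gaussian matrices of sizes $m\times(d+1)$ and $(d-m)\times(d+1)$. Define
\[
q(z)=\norm{Gz}^2+s^2\norm{G'z}^2,\qquad f(x)=q((x,1)).
\]
Let $\cE$ be the event that the matrix obtained by stacking $G$ and $G'$ has norm at most $3\sqrt d$, and that its first $d$ columns have least singular value at least $10^{-3}/\sqrt d$. By Lemma~\ref{lem:gauss}, $\PP(\cE)\ge0.99$. On $\cE$, the function $f$ is in the required class and $\min f=0$.

Count the output as the last query, which only changes $c$. By averaging, fix the random seed so that $\cE$ holds and the algorithm succeeds with probability at least $0.74$. Represent the query $x_t$ by the unit vector $z_t$ in the direction of $(x_t,1)$. Its answer is equivalent to $y_t=\log q(z_t)+\log(1+\xi_t)$. Let $t_*$ be the first $t$ with $e^{y_t}\le2\eps\Delta$. Success on $\cE$ implies $t_*\le n$.

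Put $\Lambda=\frac1{20}\max\{d\log\kappa,\log(1/\eps)\}$. If $\log(1/\eps)\le d\log\kappa$, we may assume $n\le d^3\log\kappa$, since otherwise the theorem already holds.

\begin{lemma}\label{lem:cert}
With probability at least $1/2$, the event $\cE$ holds, $t_*\le n$, and $y_1,\dots,y_{t_*-1}$ determine a matrix $Z$ with the following properties. It has at most $m/4$ columns. Each column is $az_t$ for some $t\le t_*$ and some scalar $a$ with $a^2e^{y_t}\le1$. Finally, $\log\det(I+Z^\top Z)\ge\Lambda$.
\end{lemma}

\begin{proof}
If $\log(1/\eps)>d\log\kappa$, take the single column $z_{t_*}/\sqrt{2\eps\Delta}$. Otherwise put $k=\lfloor m/4\rfloor\ge d/10$. Let $Z$ consist of the $k$ vectors among $\{e^{-y_t/2}z_t:t<t_*\}$ with the largest Gram determinant. We bound this determinant through an auxiliary oracle.

Set $\vartheta=c\nu/(d^{7/2}\log\kappa)$ with $c$ small. The auxiliary oracle maintains a subspace $\mathcal V$, initially $\{0\}$, with orthogonal projector $\Pi$. Put $q_{\mathcal V}(z)=\norm{Gz}^2+s^2\norm{G'\Pi z}^2$. Call a query $z$ a \emph{record} if
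\[
s\,\mathrm{dist}(z,\mathcal V)>\vartheta\sqrt{q_{\mathcal V}(z)} .
\]
At a record, the oracle first adds $z$ to $\mathcal V$. It then answers every query with $q_{\mathcal V}$ in place of $q$.

On $\cE$ we have $|\sqrt{q(z)}-\sqrt{q_{\mathcal V}(z)}|\le3\sqrt d\,s\,\mathrm{dist}(z,\mathcal V)$. So the noiseless answers of the two oracles differ by at most $C\sqrt d\,\vartheta$ in logarithm. Given $G,G'$ and a common history, their answer laws are within $C\sqrt d\,\vartheta/\nu$ in total variation. We can thus couple the two runs so that, with probability at least $0.99$, they agree or $\cE$ fails.

In the auxiliary run, each new Gram--Schmidt vector $v_i$ of $\mathcal V$ depends on $G'$ only through $G'v_1,\dots,G'v_{i-1}$. Complete the sequence to length $k$ if necessary. Then $G'v_1,\dots,G'v_k$ are independent standard Gaussian vectors. With probability at least $0.99$, the matrix they form has least singular value at least $1$.

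On this event, as long as $\dim\mathcal V\le k$, each query satisfies $q_{\mathcal V}(z)\ge s^2\norm{\Pi z}^2$ after the update. The record rule also gives $q_{\mathcal V}(z)\ge s^2\mathrm{dist}(z,\mathcal V)^2$. Hence $e^y\ge0.45s^2>2\eps\Delta$. So $t_*\le n$ forces at least $k$ records before $t_*$.

At a record, with $\mathcal V$ taken before the update, $\sqrt{q(z)}\le(\vartheta^{-1}+3\sqrt d)\,s\,\mathrm{dist}(z,\mathcal V)$. Therefore
\[
\mathrm{dist}(e^{-y/2}z,\mathcal V)^2\ge\frac{\vartheta^2}{5s^2}\ge\frac{c\nu^2\kappa}{d^9\log^2\kappa}\ge\sqrt\kappa ,
\]
where we used $\kappa\ge(d/\nu)^{20}$ and that $d$ is large. The first $k$ scaled records thus have Gram determinant at least $\kappa^{k/2}\ge e^\Lambda$. All the required events hold together with probability at least $0.72$.
\end{proof}

Since $|\xi|\le1/10$, every column $z$ of $Z$ satisfies $q(z)\le2$.

\subsection{Growth of the Posterior Information}

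Let $\cF_t=\sigma(G',y_1,\dots,y_t)$. Given $G'$, the joint density of $(G,y_1,\dots,y_t)$ is $\psi_t^2$, where
\[
\psi_t=\sqrt{\varphi(G)}\prod_{i\le t}\sqrt h\big(y_i-\log q(z_i)\big).
\]
For fixed answers, $\psi_t$ is smooth in $G$. Both it and its gradient $\nabla\psi_t\in\RR^{m\times(d+1)}$ have Gaussian decay. Define
\[
J_t=\frac4m\cdot\frac{\int\nabla\psi_t^\top\nabla\psi_t\,dG}{\int\psi_t^2\,dG},\qquad A_t=I+J_t .
\]
In particular $J_0=I$.

\begin{lemma}\label{lem:fisher}
For every nonzero $\cF_t$-measurable $z$,
\begin{equation}\label{eq:hardy}
\EE[1/q(z)\mid\cF_t]\cdot z^\top A_t^{-1}z\le m/(m-2)^2 .
\end{equation}
Moreover, $\EE\log\det A_n\le(d+1)\log2+4\cI n/(m-2)^2$.
\end{lemma}

\begin{proof}
Let $w=A_t^{-1}z/(z^\top A_t^{-1}z)$, so that $\ip{w,z}=1$. Write $G=G^\circ+vw^\top$, where $v=Gz$ and $G^\circ z=0$. The gradient of $\psi_t$ in $v$ is $\nabla\psi_t\,w$. Apply Lemma~\ref{lem:hardy} in $v$ and integrate over $G^\circ$. Since $q(z)\ge\norm v^2$,
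\[
\EE[1/q(z)\mid\cF_t]\le\frac{m}{(m-2)^2}\,w^\top J_tw\le\frac{m}{(m-2)^2\,z^\top A_t^{-1}z}.
\]
This is \eqref{eq:hardy}.

Next let $z=z_{t+1}$. Differentiate $\psi_{t+1}=\psi_t\sqrt h(y_{t+1}-\log q(z))$ in $G$, and integrate $\nabla\psi_{t+1}^\top\nabla\psi_{t+1}$ over $G$ and $y_{t+1}$. The cross terms vanish because $\int\sqrt h\,(\sqrt h)'=0$. Using $\nabla\log q(z)=2Gzz^\top/q(z)$, we obtain
\[
\EE[A_{t+1}\mid\cF_t]=A_t+\frac{4\cI}m\,\EE\Big[\frac{\norm{Gz}^2}{q(z)^2}\,\Big|\,\cF_t\Big]zz^\top\preceq A_t+\frac{4\cI}m\,\EE[1/q(z)\mid\cF_t]\,zz^\top .
\]
Concavity of $\log\det$ and \eqref{eq:hardy} give
$\EE[\log\det A_{t+1}\mid\cF_t]\le\log\det A_t+4\cI/(m-2)^2$. Summing over $t$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Suppose that the answers determine a matrix $Z$ as in Lemma~\ref{lem:cert}. Each column $z$ then has $q(z)\le2$ almost surely under the posterior given $\cF_n$. By \eqref{eq:hardy},
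\[
\tr(Z^\top A_n^{-1}Z)\le\frac m4\cdot\frac{2m}{(m-2)^2}\le1 .
\]
Hence $I+ZZ^\top\preceq2A_n$, and $\log\det A_n\ge\Lambda-(d+1)\log2$. This happens with probability at least $1/2$, and $\log\det A_n\ge0$ always. Since $\Lambda\ge d\log d$ and $d$ is large, Lemma~\ref{lem:fisher} gives
\begin{equation}\label{eq:first}
n\ge c\nu^2d^2\Lambda .
\end{equation}

For the other term, let $Z$ be any fixed matrix with $\log\det(I+Z^\top Z)\ge\Lambda$. Then
\[
\PP\big(\norm{GZ}_F^2\le m/2\big)\le e^{m/4}\,\EE e^{-\norm{GZ}_F^2/2}=e^{m/4}\det(I+Z^\top Z)^{-m/2}\le e^{-m\Lambda/4}.
\]
On the event of Lemma~\ref{lem:cert} we have $\norm{GZ}_F^2\le m/2$. On that event, the answers before $t_*$ also lie in $[\log(18d\eps),\log(18d)]$, an interval of length $\log(1/\eps)$. Given $G$ and $G'$, the first $t-1$ answers have density at most $(C/\nu)^{t-1}$, and they determine $Z$ when $t_*=t$. Integrating first over $G$ and then over these answers gives
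\[
\frac12\le\sum_{t=1}^n\Big(\frac{C\log(1/\eps)}{\nu}\Big)^{t-1}e^{-m\Lambda/4}.
\]
Thus $n\ge cd\Lambda/\log(\nu^{-1}\log(1/\eps))$. Averaging this with \eqref{eq:first} proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cov}}

\begin{proof}
Put $a=\nu d/(2\sqrt n)\le1/(2d)$ and $p=d(d-1)/2$. Let $f(x)=\frac12x^\top(I+\Theta)x$, where $\Theta$ is symmetric with zero diagonal, and the variables $\Theta_{ij}/a$ for $i<j$ are independent with density $\psi_*^2$. Then $\norm\Theta\le1/2$.

A query at $0$ carries no information. A query at $x\ne0$ has a Fisher information matrix of trace $\cI\sum_{i<j}x_i^2x_j^2/f(x)^2\le8\cI$. The scores of successive queries are martingale differences, so the trace for the whole run is at most $8\cI n\le Cp/a^2$. The prior also contributes at most $Cp/a^2$.

Clip each $\hat H_{ij}$, $i<j$, to $[-a,a]$, which cannot increase its error. By Lemma~\ref{lem:vt}, the sum of the squared errors has expectation at least $cpa^2$. This sum is at most $4pa^2$, so it exceeds $cpa^2/2$ with probability bounded below by a constant. On that event the original estimator satisfies
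\[
\norm{\hat H-H}^2\ge\norm{\hat H-H}_F^2/d\ge c\nu^2d^3/n .
\]
Averaging over the prior yields a fixed $\Theta$ with the same property.
\end{proof}

\begin{thebibliography}{99}
\bibitem{akimoto} Y.~Akimoto. Analysis of a natural gradient algorithm on monotonic convex-quadratic-composite functions. \emph{GECCO}, 2012.
\bibitem{gl} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.
\bibitem{gk} T.~Glasmachers and O.~Krause. Convergence analysis of the Hessian estimation evolution strategy. \emph{Evolutionary Computation}, 30, 2022.
\bibitem{jah} M.~Jebalia, A.~Auger and N.~Hansen. Log-linear convergence and divergence of the scale-invariant (1+1)-ES in noisy environments. \emph{Algorithmica}, 59, 2011.
\bibitem{kerger} P.~Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.
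\bibitem{lg} T.~Lattimore and A.~Gy\"orgy. A second-order method for stochastic bandit convex optimisation. \emph{COLT}, 2023.
\bibitem{lv} J.~C.~H. Lee and P.~Valiant. Optimizing star-convex functions. \emph{FOCS}, 2016.
\bibitem{lsv} Y.~T. Lee, A.~Sidford and S.~S. Vempala. Efficient convex optimization with membership oracles. \emph{COLT}, 2018.
\bibitem{ll} D.~Leventhal and A.~S. Lewis. Randomized Hessian estimation and directional search. \emph{Optimization}, 60(3):329--345, 2011.
\bibitem{liufan} Z.~Liu and J.~Fan. A unified zeroth-order proximal Newton-type framework for composite optimization. arXiv:2605.06016, 2026.
\bibitem{qiu} J.~Qiu, Z.~Hong, R.~Xu and Y.~Shu. Revisiting zeroth-order Hessian approximation: a single-step policy optimization lens. arXiv:2605.30960, 2026.
\bibitem{raj} N.~Rajaraman. The price of hidden curvature: an $\widetilde\Omega(d^{5/4}\sqrt T)$ lower bound for bandit convex optimization. Preprint, 2026.
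\bibitem{sst} A.~Sankar, D.~A. Spielman and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. \emph{SIAM J. Matrix Anal. Appl.}, 28, 2006.
\bibitem{smg} S.~U. Stich, C.~L. M\"uller and B.~G\"artner. Variable metric random pursuit. \emph{Mathematical Programming}, 156, 2016.
\bibitem{tropp} J.~A. Tropp. Freedman's inequality for matrix martingales. \emph{Electron. Commun. Probab.}, 16, 2011.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018; and Introduction to the non-asymptotic analysis of random matrices, arXiv:1011.3027.
\bibitem{nes} D.~Wierstra, T.~Schaul, T.~Glasmachers, Y.~Sun, J.~Peters and J.~Schmidhuber. Natural evolution strategies. \emph{JMLR}, 15, 2014.
\bibitem{ye} H.~Ye. Mirror natural evolution strategies. arXiv preprint, August 2023.
\bibitem{yz} H.~Ye and T.~Zhang. Mirror natural evolution strategies. arXiv:1910.11490, 2019.
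\bibitem{zhang} H.~Zhang, C.~Zhang, Z.~Qi and Z.~Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.
\end{thebibliography}

\end{document}
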